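# Exponential lower bounds for tightening relaxed decision diagrams with limited width or limited reordering

Claude

*Autonomous unpublished manuscript*

**Abstract** A relaxed decision diagram is tightened by intersecting it with constraints and with other relaxed diagrams. It is kept small by merging nodes and by changing its variable ordering. We prove two unconditional lower bounds for procedures that combine these operations and may reuse every diagram any number of times. Each bound holds for an explicit family of infeasible systems with polynomially many clauses in $n$ binary variables. First, for fixed $0<\delta<1/4$, procedures limited to width $n^{1/4-\delta}$ need $2^{\Omega(n^{4\delta}/\log n)}$ steps, even if every step uses a new ordering. Second, with no limit on the width or on the number of orderings, the diagrams have total size $2^{\Omega(n/(D+1))}$ if the ordering changes at most $D$ times along each chain of steps. The second bound carries over to unit-cost set covering, where a relaxed diagram of linear width attains the optimal value. In the language of proof complexity, these are lower bounds for dag-like OBDD proofs with weakening and reordering, under either one of the two restrictions. The case in which neither is imposed remains open.

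**Keywords** Decision diagrams · Discrete optimization · Variable ordering · Proof complexity

## 1 Introduction

A *relaxed decision diagram* is a small layered graph whose paths include all feasible solutions of a discrete problem. Such diagrams serve as constraint stores [3] and as a source of bounds for branch-and-bound [6], and some solvers keep them for reuse later in the search [21].

Bergman and Cire [5] asked how good these relaxations can be, and how they can be improved in the way that cutting planes improve a linear program. They observed that, for a unit-cost objective, some relaxed diagram of linear width gives the optimal value. They also gave complete procedures based on path trimming, constraint separation and value extraction. These results leave a question between them. A small diagram with the right bound exists, but can a short sequence of sound operations reach it?

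The question is hard because three features interact. *Merging* lets a procedure forget information, so lower bounds for exact diagrams do not apply. *Reuse* lets one diagram support exponentially many chains of deductions. *Reordering* removes the fixed partition of the variables on which communication arguments depend.

Proof complexity studies the same operations under the name OBDD($\wedge$, weakening, reordering) [4, 16]. The published lower bounds that we know of each give up one of the three features. Krajíček [18] allows a single ordering. Itsykson et al. [16] forbid merging. Buss et al. [7] forbid reuse, and allow only a small multiple of $\log n$ orderings in the whole proof. Reordering is known to add power [8]; see [19] for related systems. The bounds of de Rezende et al. [9] for proofs with lines of bounded size also forbid reuse.

This paper gives two lower bounds in which all three features are present.

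First, we treat diagrams of limited width, the usual setting in optimization. Reuse and reordering are unrestricted. For fixed $0<\delta<1/4$ and width at most $n^{1/4-\delta}$, there are instances that need $2^{\Omega(n^{4\delta}/\log n)}$ steps (Theorem 1 and Corollary 1).

Second, we drop the width limit. If the ordering changes at most $D$ times along each chain of steps, there are instances that need total size $2^{\Omega(n/(D+1))}$ (Theorem 2). This is superpolynomial whenever $D=o(n/\log n)$. Chains may be arbitrarily long, and different chains may use different orderings. In fact only changes between reused diagrams are counted. Thus the case $D=0$ already contains the models of [18] and [7], and there the bound $2^{\Omega(n)}$ is optimal up to the constant in the exponent.

Both families of instances contain selector variables that defeat orderings chosen in advance, an idea due to Krajíček [18] and Segerlind [22]. The first proof shows that a narrow diagram, once restricted and projected, depends on few coordinates. The second measures each diagram by a signed version of the solution ratio in [5]. This quantity does not depend on the ordering, and we show that any amount of reuse within one ordering increases it by at most a polynomial factor, up to a small error.

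The second proof builds on the analysis of rectangles in [11, 12, 17] and on the deletion of rows and columns in [10]. Its division into phases resembles arguments for bounded-depth resolution over parities [1]. Signed weights are also used by Sheshadri [23] for dag-like proofs over a fixed partition.

Section 2 defines the model, and Section 3 describes the parity system behind both families. Sections 4 and 5 prove the two bounds. Section 6 draws consequences for objective bounds, and Section 7 concludes.

## 2 Fundamentals of diagram tightening

We consider constraint satisfaction problems on $n$ binary variables. In our instances every constraint is a clause, and hence a linear inequality. Logarithms are to base 2.

### 2.1 Decision diagrams

A *diagram* $B$ consists of an ordering of the variables and a graph with $n+1$ layers. The first layer contains only the root. Each node in layer $i\le n$ has a 0-arc and a 1-arc into layer $i+1$, and each node in the last layer accepts or rejects. An assignment determines a path from the root by reading the variables in the given order.

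We write $\mathrm{Sol}(B)$ for the set of accepted assignments and $\mathrm{Exc}(B)$ for the set of the others, which are *excluded*. The *width* of $B$ is the size of its largest layer, and $|B|$ is its number of nodes. The diagram is *relaxed* if it excludes no feasible solution. In [5] the rejecting paths are omitted; restoring them costs one node per layer.

### 2.2 Tightening sequences

**Definition 1** A *tightening sequence* is a list of diagrams $B_1,\dots,B_m$, each with its own ordering, in which every $B_j$ is of one of two kinds.

- It is *initial* if there is one constraint that is violated by every assignment in $\mathrm{Exc}(B_j)$.
- It is *derived* if $\mathrm{Sol}(B_j)\supseteq \mathrm{Sol}(B_{j'})\cap \mathrm{Sol}(B_{j''})$ for specified *premises* with $j',j''<j$. We allow $j'=j''$.

The sequence is a *refutation* if $\mathrm{Sol}(B_m)=\emptyset$. Its *length* is $m$, its *size* is $S=\sum_j|B_j|$, and its *width* is the largest width of any $B_j$.

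Every diagram in such a sequence is relaxed. Trimming an infeasible path and separating a constraint are intersections with initial diagrams. Merging and reordering are steps with one premise. We charge nothing for finding or checking a step, and the three diagrams of a step may have three different orderings.

Branching on nodes also fits the definition. Suppose a subproblem is given by the set $K$ of prefixes that reach a node, and is relaxed by a diagram $B$ on the remaining variables. Record the diagram that excludes an assignment when its prefix is in $K$ and its suffix is in $\mathrm{Exc}(B)$. Once the subproblem is refuted, deleting the node is a derived step. The model does not include new variables, or symmetry arguments that discard feasible solutions.

**Definition 2** A derived diagram is *stored* if it is a premise of at least two diagrams, or if it is $B_m$. A *chain* is a list of diagrams, each a premise of the next. List the stored diagrams of a chain, and count the consecutive pairs whose orderings differ. The *reordering depth* $D$ is the largest such count over all chains.

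An OBDD($\wedge$, weakening, reordering) refutation becomes a tightening sequence when skipped layers are filled in, which multiplies its size by $O(n)$. Its reordering depth is at most the largest number of reordering steps on a path of the proof.

## 3 A parity system

Fix an explicit family of loopless multigraphs $G=(V,E)$ of maximum degree at most a constant $d$ such that
$$|\partial T|\ge |T| \quad\text{whenever } T\subseteq V,\ |T|\le |V|/2 .$$
Here $\partial T$ is the set of edges with exactly one end in $T$. Such families exist with consecutive sizes within a constant factor of each other [15].

Identify $E$ with $\{1,\dots,M\}$ and put $h=\lfloor |V|/4\rfloor$, so that $h=\Theta(M)$. Throughout, $M$ is sufficiently large. Choose $b\in\{0,1\}^V$ with odd sum and consider the equations
$$\sum_{i\in\partial\{v\}} z_i\equiv b_v \pmod 2,\qquad v\in V. \tag{1}$$
Adding them shows that they have no solution $z\in\{0,1\}^M$. The following function, which goes back to Grigoriev [13], nevertheless looks like a density of solutions on every small set of coordinates:
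$$\sigma(z)=\sum_{T\subseteq V,\ |T|\le h}(-1)^{\sum_{v\in T}b_v+\sum_{i\in\partial T}z_i}.$$
For uniformly random $z$, write $\sigma_I(\alpha)=\mathbb E[\sigma(z)\mid z_I=\alpha]$.

**Lemma 1** *We have $\mathbb E\sigma=1$ and $|\sigma|\le 2^M$. If $|I|\le h$, then $\sigma_I$ takes only the values $0$ and $g_I$, where $g_I\ge1$ is nondecreasing in $I$. If $I\supseteq\partial\{v\}$ and $\alpha$ violates the equation of $v$, the value is $0$.*

*Proof* The map $T\mapsto\partial T$ is linear for symmetric difference. By expansion it is injective on sets of size at most $h$. Hence $\sigma$ has at most $2^M$ terms, and only the term $T=\emptyset$ has nonzero mean.

Conditioning on $z_I$ keeps exactly the terms in $\mathcal T_I=\{T:|T|\le h,\ \partial T\subseteq I\}$. If $T,T'\in\mathcal T_I$, then $|T\triangle T'|\le |V|/2$, so expansion gives $|T\triangle T'|\le|I|\le h$. Thus $\mathcal T_I$ is a group. For fixed $\alpha$ the summand is a character of this group, so the sum is $0$ or $g_I=|\mathcal T_I|$. In the last case of the lemma, the character equals $-1$ at $\{v\}$. □

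In particular, $\mathbb E[\sigma f]\ge0$ for every nonnegative function $f$ of at most $h$ coordinates.

## 4 Tightening with limited width

Let $N$ be a power of two. The problem $\mathcal P_1(M,N)$ has a *table* of binary variables $y_1,\dots,y_N$ and $M$ *pointers* $p_1,\dots,p_M\in\{1,\dots,N\}$, each written with $\log N$ bits. It requires that the values $z_i=y_{p_i}$ satisfy (1).

We write this requirement as clauses. There is one clause for each vertex $v$, each value of the pointers on its edges, and each assignment to the addressed entries that violates the equation of $v$. The clause forbids that combination. There are $n=N+M\log N$ variables and at most $|V|(2N)^d$ clauses.

**Theorem 1** *There is a constant $C$ such that, if $M$ is sufficiently large and $N\ge Cw^4M\log N$, every refutation of $\mathcal P_1(M,N)$ of width at most $w$ has length at least $2^M$.*

The proof uses a form of the standard bound on the total influence of a monotone function [20]. Let $A\subseteq\{0,1\}^U$. A partial assignment $\rho\in\{0,1,*\}^U$ is *extendable* if some element of $A$ agrees with it on all coordinates that are not stars. Let $\rho^{j\to c}$ be $\rho$ with coordinate $j$ replaced by $c$. Call $j$ *pivotal* if exactly one of $\rho^{j\to0}$ and $\rho^{j\to1}$ is extendable.

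**Lemma 2** *For uniformly random $\rho\in\{0,1,*\}^U$, the expected number of pivotal coordinates is at most $5\sqrt{|U|}$.*

*Proof* Let $f(\rho)$ indicate that $\rho$ is extendable. Let $\phi_j=2$ if $\rho_j=*$, and $\phi_j=-1$ otherwise. The $\phi_j$ are independent, with mean 0 and variance 2. Since $f(\rho^{j\to*})=\max\{f(\rho^{j\to0}),f(\rho^{j\to1})\}$, we have $\mathbb E[f\phi_j]=\frac13\Pr[j\text{ is pivotal}]$. By Cauchy–Schwarz, the expected number is $3\,\mathbb E[f\sum_j\phi_j]\le3\sqrt{2|U|}$. □

*Proof of Theorem 1* Choose a constant $\theta>0$ with $e\theta\le1/4$ and $2^M(3\theta)^{h/6}\le4^{-M}$, and put $C=50\theta^{-4}$. Suppose that $B_1,\dots,B_m$ is a refutation of width at most $w$ with $m<2^M$. Choose $\rho\in\{0,1,*\}^N$ uniformly. Independently, choose distinct pointer values $p_1,\dots,p_M$ uniformly, and call them the *targets*.

Fix one diagram $B$ of the refutation. The pointer bits cut its ordering into at most $M\log N+1$ runs of table variables. Cut the runs further into *windows* of at most $\theta N/M$ consecutive variables. This can be done with at most $M\log N+1+2M/\theta\le2M\log N$ windows.

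For a window $U$, and nodes $\mathbf u,\mathbf v$ in the layers at its two ends, let $A_{\mathbf u\mathbf v}\subseteq\{0,1\}^U$ be the set of assignments that lead from $\mathbf u$ to $\mathbf v$. A position in $U$ is *frozen* if it is pivotal under $\rho$ for at least one of these sets. An edge $i$ is *exposed* for $B$ if $p_i$ is frozen or shares its window with another target.

**Claim 1** *For some choice of $\rho$ and the targets, every diagram of the refutation has at most $h/3$ exposed edges.*

By Lemma 2 and Cauchy–Schwarz, the expected number of frozen positions of $B$ is at most
$$5w^2\sum_U\sqrt{|U|}\le5w^2\sqrt{2MN\log N}\le\theta^2N .$$
The windows contribute independently, and each contributes at most $\theta N/M$. By the Chernoff bound, there are at least $\theta N$ frozen positions with probability at most $(e\theta)^M\le4^{-M}$.

Suppose there are fewer, and reveal the targets one at a time. Mark $i$ if $p_i$ is frozen or lies in the window of an earlier target. Given the earlier targets, this has probability at most $2\theta N/(N-M)\le3\theta$. So at least $h/6$ edges are marked with probability at most $2^M(3\theta)^{h/6}\le4^{-M}$.

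An exposed edge that is not marked is the first one in a window that also contains a marked one. Hence the exposed edges are at most twice as many as the marked edges. A union bound over the fewer than $2^M$ diagrams proves the claim.

Fix such a choice. Let $\Xi$ be the set of assignments whose pointers equal the targets and whose table agrees with $\rho$ at every position that is neither a star nor a target. Define
$$\Pi(B)=\{z(x):x\in\Xi\cap\mathrm{Exc}(B)\}\subseteq\{0,1\}^M .$$

**Claim 2** *Membership in $\Pi(B)$ depends only on the coordinates exposed for $B$.*

Let $x\in\Xi\cap\mathrm{Exc}(B)$, and suppose $i$ is not exposed. The path of $x$ crosses the window $U$ of $p_i$ from some node $\mathbf u$ to some node $\mathbf v$. Since $U$ contains no other target, $x$ shows that $\rho^{p_i\to z_i(x)}$, restricted to $U$, is extendable in $A_{\mathbf u\mathbf v}$. Since $p_i$ is not frozen, the same holds with the opposite value at $p_i$. Replace $x$ on $U$ by such an extension. The new assignment is in $\Xi$ and reaches the same last node. Its vector $z$ differs from $z(x)$ exactly at $i$. This proves the claim.

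Put $a_j=\mathbb E[\sigma\,\mathbf 1_{\Pi(B_j)}]$. We show by induction that $a_j\le0$.

If $B_j$ is initial, then $\Pi(B_j)$ lies in the set $Z$ of vectors that violate one particular equation. The function $\mathbf 1_Z-\mathbf 1_{\Pi(B_j)}$ is nonnegative and depends on at most $d+h/3\le h$ coordinates. Lemma 1 gives $a_j\le\mathbb E[\sigma\mathbf 1_Z]=0$.

If $B_j$ is derived, then $\Pi(B_j)\subseteq\Pi(B_{j'})\cup\Pi(B_{j''})$. These three sets together depend on at most $h$ coordinates, so $a_j\le a_{j'}+a_{j''}\le0$.

The targets are distinct and unrestricted in $\Xi$. Hence $\Pi(B_m)=\{0,1\}^M$ and $a_m=1$, a contradiction. □

Taking $M=\Theta(N^{4\delta}/\log N)$ with a small enough constant gives $n\le2N$ and the following statement.

**Corollary 1** *For every fixed $0<\delta<1/4$ there is an explicit family of infeasible systems of $n^{O(1)}$ clauses in $n$ variables for which every refutation of width at most $n^{1/4-\delta}$ has length $2^{\Omega(n^{4\delta}/\log n)}$.*

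## 5 Tightening with limited reordering

We now allow any width. For use in Section 6, we also allow an ordering in this section to list each variable once or twice, with one layer of arcs for each occurrence.

The instances depend on constants $\lambda\le1/2$, $C_1$ and $C_2$, which are fixed in the proof of Lemma 4. Let $k=\lceil C_1\log M\rceil$, and let $N$ be the least power of two with $N\ge C_2Mk$. Let $H$ be a regular graph on $\mathbb Z_N\times\mathbb Z_N$ whose nontrivial normalized eigenvalues have absolute value at most $\lambda$. A fixed power of the Margulis–Gabber–Galil graph has this property [15], and its degree $\Delta$ is a constant power of two.

The problem $\mathcal P_2(M)$ has a table $(y_p)_{p\in\mathbb Z_N}$. For each edge $i$ it has a *mask* bit $e_i$ and a *selector*. The selector uses $2\log N+(k-1)\log\Delta$ bits to describe a walk $(p_{i1},q_{i1}),\dots,(p_{ik},q_{ik})$ in $H$. The problem requires that the values
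$$z_i=e_i+\sum_{j=1}^k y_{p_{ij}}\,y_{q_{ij}} \bmod 2$$
satisfy (1).

As before, we use one clause for each vertex, each value of its selectors, and each violating assignment to the at most $d(2k+1)$ masks and entries involved. This gives $M^{O(1)}$ clauses of length $O(\log M)$. When $C_2$ is large in terms of $\Delta$, we have $N\le n\le2N$, so $n=\Theta(M\log M)$.

**Theorem 2** *There is a constant $c>0$ such that, for sufficiently large $M$, every refutation of $\mathcal P_2(M)$ with reordering depth $D$ has size at least $2^{cn/(D+1)}$.*

For constant $D$ this is optimal up to the value of $c$. Trimming all assignments in lexicographic order gives a refutation of size $2^{O(n)}$ with one ordering.

For the rest of the section, fix a refutation $B_1,\dots,B_m$ of size $S$. Note that $S\ge M$ and $S\ge2m+1$. We first choose the selectors, then estimate signed solution ratios of rectangles, and finally bound the effect of reuse.

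### 5.1 Choosing the selectors

A *frame* is a pair $(L,R)$ of disjoint sets of table positions. A *subframe* is a frame $(L',R')$ with $L'\subseteq L$ and $R'\subseteq R$. A frame *$r$-separates* an ordering if the ordering can be cut into at most $r$ intervals, none of which contains variables from both $L$ and $R$. The next lemma is a standard argument for oblivious branching programs; compare [2].

**Lemma 3** *For every $\beta_0>0$ there are $r$ and $\beta'>0$ such that the following holds for large $N$. Given three orderings and a frame with $|L|,|R|\ge\beta_0N$, some subframe with $|L'|,|R'|\ge\beta'N$ $r$-separates all three orderings.*

*Proof* Each ordering has length at most $4N$. Cut each into $r=\lceil60/\beta_0\rceil$ intervals of length at most $5N/r$. Every variable occurs in at most six of the $3r$ intervals. So there is a set $L'\subseteq L$ of size at least $|L|/(3r)^6$ whose variables all occur in exactly the same intervals. These intervals contain at most $30N/r\le\beta_0N/2$ variables. Let $R'$ consist of the variables of $R$ that do not occur in them. □

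For each ordering $\pi$ in the refutation, apply Lemma 3 to the two halves of the table and three copies of $\pi$. Call the result the *main frame* of $\pi$. For each main frame and each $j$, apply the lemma again to get a subframe that separates the orderings of $B_j$ and its premises, if it has any.

From now on, "frame" means one of these at most $S^2$ frames. They have sides of size at least $\beta N$ and use at most $r$ intervals per ordering. Here $\beta$ and $r$ are absolute constants that do not depend on $\lambda$, $C_1$ or $C_2$. We may assume
$$S^{r+3}\le M^{h/20}, \tag{2}$$
since otherwise $\log S=\Omega(n)$ and Theorem 2 holds.

Given the selectors, call a pair $(p_{ij},q_{ij})$ *private* if each of its two entries occurs only once among all $2Mk$ entries of the walks. The pair is *active* for a frame if it is private and lies in $L\times R$. An edge $i$ is *good* for the frame if at least $76\log M$ of its pairs are active, and *bad* otherwise.

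**Lemma 4** *The constants $\lambda,C_1,C_2$ can be chosen so that some value of the selectors leaves at most $h/4$ bad edges for every frame.*

*Proof* Choose the selectors uniformly. We use the expander Chernoff bound [14]: the fraction of the $k$ vertices of a random walk that lie in a given set differs from the density of that set by $\gamma$ or more with probability at most $2\exp(-\gamma^2(1-\lambda)k/4)$.

For a fixed frame, an edge therefore has fewer than $\beta^2k/2$ pairs in $L\times R$ with probability at most $2\exp(-\beta^4k/32)$. Choose $C_1$ so that this is at most $1/M$ and $\beta^2k/4\ge76\log M$. The walks are independent. By (2), the probability that some frame has more than $h/8$ such edges is at most $S^22^MM^{-h/8}=o(1)$.

Two entries from different walks, or from the same step of one walk, are equal with probability $1/N$. Two entries that are $s\ge1$ steps apart on one walk are equal with probability at most $1/N+\lambda^s$. This follows by applying the expander mixing lemma to $H^s$ for each of the $N$ possible common values. Thus a given pair fails to be private with probability at most $4Mk/N+16\lambda$.

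By Markov's inequality, the expected number of edges with more than $\beta^2k/4$ pairs that are not private is at most $4M(4/C_2+16\lambda)/\beta^2$. Choose $\lambda$, and then $C_2$, so that this is at most $h/16$. With probability at least $1/2$ there are then at most $h/8$ such edges. An edge of neither exceptional type is good. □

Fix these selectors. Let $\Xi$ be the set of all assignments to the table and the masks, and let $F_j\subseteq\Xi$ be the set excluded by $B_j$. The *signed ratio* of $F\subseteq\Xi$ is
$$\nu(F)=\mathbb E_{x\in\Xi}\big[\mathbf 1_F(x)\,\sigma(z(x))\big].$$
The masks make $z(x)$ uniform, so $\nu(F_m)=\nu(\Xi)=1$. We will show that $\nu(F_j)$ cannot grow quickly enough to reach this value.

### 5.2 Signed ratios of rectangles

A *slice* of a frame is a subset $Q\subseteq\Xi$ obtained by fixing all variables except the table entries in the active pairs of good edges. Let $k_i$ be the number of active pairs of a good edge $i$, and put $k_i=0$ for a bad edge. Write $k(J)=\sum_{i\in J}k_i$.

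A point of $Q$ is a pair $(\xi,\zeta)$. The *row* $\xi$ holds the free variables in $L$, and the *column* $\zeta$ holds those in $R$. They consist of blocks $\xi_i,\zeta_i\in\{0,1\}^{k_i}$, and on $Q$ we have
$$z_i=\langle\xi_i,\zeta_i\rangle+\text{constant} \pmod 2 .$$

A *rectangle* in $Q$ is a product of a set of rows and a set of columns. Let $\mu_Q$ be the uniform measure on $Q$, and define $\nu_Q$ like $\nu$ with the average taken over $Q$. Then $|\nu_Q(F)|\le2^M\mu_Q(F)$. A slice of a main frame is a disjoint union of slices of any of its subframes, and a rectangle meets each of these in a rectangle.

A nonempty set $X$ of rows is *$(I,K)$-dense* if $\xi_I$ is constant on $X$ and
$$\Pr_{\xi\in X}[\xi_J=\alpha]\le K^{|J|}2^{-k(J)}$$
for all $J$ disjoint from $I$ and all $\alpha$. The same definition applies to columns. A rectangle is $(I,K)$-dense if both its sides are. We always require $I$ to contain the bad edges.

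A *piece* is an $(I,M^{36})$-dense rectangle, given together with its set $I$, where $|I|\le h/2$. On a piece, $z_I$ has a constant value $\alpha$. The piece is *consistent* if $\sigma_I(\alpha)>0$. Put $\varepsilon=M^{-h/5}$.

**Lemma 5** *A consistent piece $P$ satisfies $\frac12g_I\mu_Q(P)\le\nu_Q(P)\le2g_I\mu_Q(P)$. An inconsistent piece satisfies $|\nu_Q(P)|\le4^MM^{-h}\mu_Q(P)\le\varepsilon$.*

*Proof* For $J$ disjoint from $I$, let $\chi_J=(-1)^{\sum_{i\in J}z_i}$. The matrix $(-1)^{\langle\xi_J,\zeta_J\rangle}$ has spectral norm $2^{k(J)/2}$. The distributions of $\xi_J$ and $\zeta_J$ on $P$ each have squared Euclidean norm at most $M^{36|J|}2^{-k(J)}$. Hence
$$|\mathbb E_P\chi_J|\le M^{36|J|}2^{-k(J)/2}\le M^{-2|J|}.$$

With $z_I=\alpha$ fixed, expand $\sigma=\sum_Jc_J\chi_J$. Then $c_\emptyset=\sigma_I(\alpha)$. If $|J|\le h/2$, then $\sigma_{I\cup J}(\alpha,\cdot)$ is nonnegative with mean $\sigma_I(\alpha)$, so $|c_J|\le\sigma_I(\alpha)$. For all other $J$ we use $|c_J|\le2^M$. Since $\sum_{J\ne\emptyset}M^{-2|J|}\le2/M$, we obtain
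$$|\mathbb E_P\sigma-\sigma_I(\alpha)|\le\frac2M\,\sigma_I(\alpha)+4^MM^{-h}.$$
Both statements now follow from Lemma 1. □

The next lemma alternates the density-restoring partition of [12] between rows and columns, in the manner of [17]. We need two properties of the error: it consists of whole rows and columns, and it is small *relative to a given dense rectangle*. Put $\Gamma=4^{k+1}M=M^{O(1)}$.

**Lemma 6** *Let $X_0\times Y_0$ be $(I_0,K_0)$-dense with $K_0\ge1$. Let $K=K_0^2M^{12}$, and let $t\ge1$ be an integer. For every rectangle $W\subseteq X_0\times Y_0$ there are*

- *at most $\Gamma^t$ disjoint rectangles in $W$, each $(I,K)$-dense for some $I\supseteq I_0$ with $|I\setminus I_0|<t$, and*
- *sets $X^*\subseteq X_0$ and $Y^*\subseteq Y_0$ with $|X^*|\le M^{-t}|X_0|$ and $|Y^*|\le M^{-t}|Y_0|$,*

*such that every point of $W$ outside these rectangles has its row in $X^*$ or its column in $Y^*$.*

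*Proof* Let $X$ be a set of rows on which $\xi_I$ is constant. We partition it as follows. While the remaining set $Z$ is nonempty, choose an inclusion-maximal $J$ disjoint from $I$ for which some $\alpha$ satisfies
$$\Pr_{\xi\in Z}[\xi_J=\alpha]\ge K^{|J|}2^{-k(J)}. \tag{3}$$
The empty set qualifies, so such a $J$ exists. Remove the part $\{\xi\in Z:\xi_J=\alpha\}$. By maximality, this part is $(I\cup J,K)$-dense. No pair $(J,\alpha)$ occurs twice.

A *row move* on a triple $(X,Y,I)$ applies this partition to $X$. For each part, it then splits $Y$ by the value of $\zeta_J$ and replaces $I$ by $I\cup J$. A *column move* is symmetric.

Start from $W$ and $I_0$, and alternate the two moves, beginning with rows. A branch *fails* as soon as $|I\setminus I_0|\ge t$. It *succeeds* if, before that, a move other than the first has $J=\emptyset$. The final rectangles partition $W$. Each successful one is $(I,K)$-dense, because its last move leaves unchanged the side made dense by the preceding move.

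The *signature* of a branch is its list of sets $J$. There are at most $(2M)^s$ successful signatures of total size $s$, and at most $(2M)^s$ failing ones. To see this, list the elements, mark where the nonempty sets end, and record whether the first set is empty. A final rectangle is determined by its signature and the values of its fixed blocks. So the number of successful rectangles is at most $\sum_{s<t}(2M4^k)^s\le\Gamma^t$.

Now fix a failing signature of total size $s\ge t$ in which the row moves contribute at least $s/2$. Its final row sets all arise from the row set of $W$ by a process that does not involve the columns. At a row move, partition each set and keep the parts with the prescribed $J$. At a column move, split each set by $\xi_J$.

Let $\mu$ be the uniform measure on $X_0$. We track the sum, over the current sets $X$, of
$$\psi(X)=\big(\mu(X)\,2^{-k(I\setminus I_0)}\big)^{1/2}.$$
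Initially the sum is at most 1. By Cauchy–Schwarz, a column move does not increase it.

For a row move, let $a_1,a_2,\dots$ be the relative sizes of the parts of $X$ in order of removal, and put $\bar a_l=a_l+a_{l+1}+\cdots$. By (3), if part $l$ has the set $J$, its value of $\psi$ is at most $\psi(X)K^{-|J|/2}a_l/\sqrt{\bar a_l}$. Moreover
$$\sum_l a_l/\sqrt{\bar a_l}\le\int_0^1u^{-1/2}\,du=2 .$$
So the move multiplies the sum by at most $2K^{-|J|/2}$. There are at most $s+1$ moves, and the final sum is at most $2^{s+1}K^{-s/4}$.

The density of $X_0$ gives $\mu(X)\le K_0^s2^{-k(I\setminus I_0)}$ for each final set $X$, and hence $\mu(X)\le K_0^{s/2}\psi(X)$. The final row sets of this signature therefore have total measure at most $2^{s+1}(K_0^2/K)^{s/4}=2^{s+1}M^{-3s}$. Let $X^*$ be their union over all such signatures. Then
$$\mu(X^*)\le\sum_{s\ge t}(2M)^s2^{s+1}M^{-3s}\le M^{-t}.$$
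In every other failing signature the column moves contribute at least $s/2$, and these signatures define $Y^*$ in the same way. □

From now on, let $t$ be the least integer with $M^t\ge4S^{r+1}$. Then $M^t\le S^{r+3}$, so (2) gives $t\le h/20$. Put
$$\Lambda=4^{kd+1}S^{3r}\Gamma^t .$$
Since $4^k$ and $\Gamma$ are polynomial in $M$, we have $\Lambda=S^{O(1)}$.

Call a set *local* if it is a Boolean combination of the sets excluded by some $B_j$ and by its premises. For a stored diagram, follow premises backwards, stopping at diagrams that are initial or stored. If $j'=j''$, follow that premise only once. An unstored derived diagram is met at most once, so this produces a tree with at most $2m+1\le S$ nodes. The stored diagrams at its leaves are the *sources* of the given diagram.

**Lemma 7** *Let $W'\subseteq W$ be rectangles in a slice $Q$.*

*(a) We have $\nu_Q(W)\ge-\varepsilon$. If $P$ is an inconsistent piece, then $\nu_Q(P\cap W)\le3\varepsilon$.*

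*(b) If $Q$ is a slice of a main frame and $F$ is local, then*
$$\nu_Q(F\cap W)\ge-S^{3r}\varepsilon\qquad\text{and}\qquad\nu_Q(F\cap W')\le\nu_Q(F\cap W)+\Lambda\varepsilon .$$

*(c) If $Q$ is a slice of a main frame and $B_j$ is stored, then*
$$\nu_Q(F_j\cap W)\le\sum_l\nu_Q(F_l\cap W)+S\Lambda\varepsilon ,$$
*where the sum runs over the at most $S$ sources $B_l$ of $B_j$, counted with multiplicity.*

*Proof* (a) Apply Lemma 6 with $X_0\times Y_0=Q$, with $I_0$ the set of bad edges, with $K_0=1$, and with parameter $\lfloor h/4\rfloor$. The resulting rectangles are pieces, and the rest of $W$ has measure at most $2M^{-\lfloor h/4\rfloor}$. By Lemma 5,
$$\nu_Q(W)\ge-4^MM^{-h}-2^{M+1}M^{-\lfloor h/4\rfloor}\ge-\varepsilon .$$
For the second statement, $\nu_Q(P)\le\varepsilon$, and $P\setminus W$ is a disjoint union of two rectangles.

(b) Use the subframe that separates the orderings of the at most three diagrams defining $F$. Classify assignments by the nodes that their paths reach at the ends of the intervals. Then $F$ is a disjoint union of at most $S^{3r}$ classes. Each class is defined by one condition per interval, and no interval contains variables from both sides. So each class meets each slice of the subframe in a rectangle, and the same is true of $W$.

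Applying (a) and averaging over the slices of the subframe inside $Q$ gives the first inequality. The second follows because $W\setminus W'$ is a disjoint union of two rectangles.

(c) For a derived diagram $B_l$ with two premises, $F_l\subseteq F_{l'}\cup F_{l''}$, so
$$\mathbf 1_{F_{l'}}+\mathbf 1_{F_{l''}}-\mathbf 1_{F_l}=\mathbf 1_{(F_{l'}\cup F_{l''})\setminus F_l}+\mathbf 1_{F_{l'}\cap F_{l''}} .$$
By (b), $\nu_Q(F_l\cap W)\le\nu_Q(F_{l'}\cap W)+\nu_Q(F_{l''}\cap W)+\Lambda\varepsilon$. With one premise, apply (b) to $F_{l'}\setminus F_l$ to get the same bound with one term.

For an initial diagram $B_l$, every point of $F_l$ violates the equation of one vertex $v$. Fixing the blocks of the edges at $v$ divides the points of $Q$ that violate this equation into at most $4^{kd}$ inconsistent pieces $P$. For each of them, (a) and (b) give
$$\nu_Q(F_l\cap P\cap W)=\nu_Q(P\cap W)-\nu_Q\big((P\cap W)\setminus F_l\big)\le(3+S^{3r})\varepsilon .$$
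Hence $\nu_Q(F_l\cap W)\le\Lambda\varepsilon$. Summing over the tree proves (c). □

### 5.3 Reuse within one ordering

Iterating Lemma 7(c) would lose a factor at every stored diagram. We now show that a loss is needed only when the ordering changes.

Fix a stored diagram $B_j$ with ordering $\pi$. Its *phase* is the smallest set of diagrams that contains $B_j$ and contains every source of a member whenever that source has ordering $\pi$. The sources of members that have other orderings are the *inputs* of the phase. In the next two lemmas, $\sum_l$ runs over the distinct inputs $B_l$, and $Q$ is a slice of the main frame of $\pi$.

**Lemma 8** *Let $P\subseteq F_j\cap Q$ be an $(I_0,M^{12})$-dense rectangle with $|I_0|\le3h/8$. Then*
$$\nu_Q(P)\le\Lambda^3\delta_P,\qquad\text{where}\quad\delta_P=\sum_l\nu_Q(F_l\cap P)+S\Lambda\varepsilon .$$

*Proof* There are fewer than $S$ inputs. By Lemma 7(b), we have $\delta_P\ge\Lambda\varepsilon$, and
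$$\nu_Q(F_l\cap W)\le\delta_P \tag{4}$$
for every input $B_l$ and every rectangle $W\subseteq P$. If $P$ is inconsistent, Lemma 5 finishes the proof.

Otherwise write $P=X_0\times Y_0$ and $\omega=g_{I_0}\mu_Q(P)$. Since $\nu_Q(P)\le2\omega$ and $\Lambda\ge12S$, it suffices to rule out
$$\omega>6S\Lambda^2\delta_P. \tag{5}$$

Assume (5). Start with $W=P$, and process the members of the phase in the order of the refutation, deleting rows and columns from $W$. We maintain the following invariant.

> For each processed member $B_u$, the set $F_u\cap W$ is covered by at most $S^r\Gamma^t$ disjoint inconsistent pieces contained in $F_u$.

The invariant survives later deletions. By Lemma 7(a), it implies
$$\nu_Q(F_u\cap W)\le3S^r\Gamma^t\varepsilon\le\delta_P. \tag{6}$$

Let $B_u$ be the next member. Its sources are inputs or processed members. So (4), (6) and Lemma 7(c) give $\nu_Q(F_u\cap W)\le2S\delta_P$.

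The main frame separates $\pi$, so $F_u\cap W$ is a disjoint union of at most $S^r$ rectangles. Apply Lemma 6 to each of them, relative to $P$, with $K_0=M^{12}$ and parameter $t$. The resulting rectangles are pieces, because $K=M^{36}$ and $3h/8+t\le h/2$.

Let $P'$ be a consistent one. By Lemmas 1, 5 and 7(b),
$$\tfrac12g_{I_0}\mu_Q(P')\le\nu_Q(P')=\nu_Q(F_u\cap P')\le\nu_Q(F_u\cap W)+\Lambda\varepsilon\le3S\delta_P .$$
With (5), this gives $\mu_Q(P')<\Lambda^{-2}\mu_Q(P)$. Thus one side of $P'$ is less than a $1/\Lambda$ fraction of the corresponding side of $P$.

Delete this side from $W$ for every consistent $P'$, and delete all the sets $X^*$ and $Y^*$. What remains of $F_u\cap W$ lies in the inconsistent pieces, so the invariant now holds for $B_u$. The fraction of $X_0$, and likewise of $Y_0$, deleted for this member is at most
$$S^r\big(M^{-t}+\Gamma^t/\Lambda\big)\le\frac1{2S}.$$

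After all members are processed, $W$ keeps at least half of each side of $P$. It is therefore $(I_0,2M^{12})$-dense, and it is a consistent piece. Lemma 5 gives $\nu_Q(W)\ge\omega/8$. But $W=F_j\cap W$ and $B_j$ has been processed, so (6) gives $\nu_Q(W)\le\delta_P$. This contradicts (5). □

The deletions were made separately inside each $P$, and they do not appear in the conclusion of Lemma 8. We can therefore sum over $P$ and obtain an inequality that makes no reference to $\pi$. Put
$$t'=\Big\lfloor\frac{h\log M}{10\log\Gamma}\Big\rfloor,\qquad\varepsilon'=2^{M+1}M^{-t'}+\sqrt\varepsilon .$$
Then $t'=\Theta(M)$, $t'\le h/10$ and $\Gamma^{t'}\le\varepsilon^{-1/2}$. Also $\varepsilon'=2^{-\Omega(n)}$.

**Lemma 9** *Every stored diagram $B_j$ satisfies*
$$\nu(F_j)\le\Lambda^4\Big(\sum_l\nu(F_l)+4S\Lambda\varepsilon'\Big).$$

*Proof* Fix $Q$, and write $F_j\cap Q$ as a disjoint union of at most $S^r$ rectangles. Let $W$ be one of them. Apply Lemma 6 to $W$ relative to $Q$, with $I_0$ the set of bad edges, with $K_0=1$, and with parameter $t'$. This gives at most $\varepsilon^{-1/2}$ pieces. Lemma 8 applies to each, because $h/4+t'\le3h/8$.

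Let $W^\circ$ be the union of these pieces. Every subset of $W\setminus W^\circ$ has signed ratio at most $\varepsilon'$ in absolute value. Summing Lemma 8 over the pieces gives
$$\nu_Q(W)\le\varepsilon'+\Lambda^3\Big(\sum_l\nu_Q(F_l\cap W^\circ)+S\Lambda\sqrt\varepsilon\Big).$$
By Lemma 7(b),
$$\nu_Q(F_l\cap W^\circ)\le\nu_Q(F_l\cap W)+\varepsilon'\le\nu_Q(F_l)+\Lambda\varepsilon+\varepsilon' .$$
Therefore
$$\nu_Q(W)\le\Lambda^3\Big(\sum_l\nu_Q(F_l)+4S\Lambda\varepsilon'\Big).$$
The right side is nonnegative, again by Lemma 7(b). Sum over the at most $S^r\le\Lambda$ rectangles $W$, and average over $Q$. □

*Proof of Theorem 2* For a stored diagram $B_j$, let $D_j$ be the largest count in Definition 2 over the chains that end at $B_j$. Every input $B_l$ of its phase has $D_l\le D_j-1$. We claim that
$$\nu(F_j)\le\Lambda^{7(D_j+1)}\varepsilon' .$$
If $D_j=0$, there are no inputs, and Lemma 9 gives $\nu(F_j)\le\Lambda^6\varepsilon'$. Otherwise Lemma 9 and induction give
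$$\nu(F_j)\le\big(S\Lambda^{7D_j+4}+\Lambda^6\big)\varepsilon'\le\Lambda^{7(D_j+1)}\varepsilon' .$$
For $j=m$ we obtain $1\le\Lambda^{7(D+1)}\varepsilon'$. Since $\Lambda=S^{O(1)}$ and $\varepsilon'=2^{-\Omega(n)}$, it follows that $(D+1)\log S=\Omega(n)$. □

## 6 Consequences for objective bounds

We return to the question raised by the existence results in [5]. Each theorem yields optimization problems for which a small relaxed diagram gives the optimal value but is hard to reach.

**Corollary 2** *For every fixed $0<\delta<1/4$ there is an explicit family of binary linear maximization problems, with $n+1$ variables and $n^{O(1)}$ constraints, with the following properties. A relaxed diagram of width 2 gives the optimal value. Every tightening sequence of width at most $n^{1/4-\delta}$ that improves on the bound of the unconstrained problem has length $2^{\Omega(n^{4\delta}/\log n)}$.*

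*Proof* Take an instance from Corollary 1, add the literal $\neg x_0$ to every clause, and maximize $x_0$. The optimal value is 0, and it is given by the diagram that accepts exactly when $x_0=0$. A diagram whose bound is below 1 excludes every assignment with $x_0=1$. Fixing $x_0=1$ throughout the sequence gives a refutation of the original instance with no greater width or length. □

The second theorem applies to set covering, the problem for which value extraction was developed (see [5]).

**Corollary 3** *There is an explicit family of unit-cost set covering problems, with $2n$ columns and $n^{O(1)}$ rows, with the following properties. The optimal value exceeds $n$ and is given by a relaxed diagram of width at most $2n+1$. Every tightening sequence of reordering depth $D$ whose last diagram excludes all vectors of cost at most $n$ has size $2^{\Omega(n/(D+1))}$. This holds even if the sequence may use "cost at most $n$" as a constraint.*

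*Proof* Start from $\mathcal P_2(M)$, and introduce columns $x_i^1$ and $x_i^0$ for the two literals of each variable $x_i$. Require $x_i^0+x_i^1\ge1$ for each $i$. For each clause, require that the column of at least one of its literals is chosen.

A cover of cost at most $n$ would choose exactly one literal of each variable and would satisfy every clause. So the optimal value exceeds $n$. A diagram that counts the chosen columns, and accepts when the count is at least the optimal value, is relaxed and has width at most $2n+1$.

Given a tightening sequence, substitute $x_i^1=x_i$ and $x_i^0=1-x_i$. Initial diagrams for the rows $x_i^0+x_i^1\ge1$ and for the cost constraint now exclude nothing. The last diagram excludes everything. We obtain a refutation of $\mathcal P_2(M)$ in which each ordering lists each variable twice, with the same size and no greater reordering depth. Theorem 2 applies. □

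## 7 Conclusions

A small relaxed diagram with an optimal bound may exist and still be out of reach of any short tightening procedure. We proved this for procedures that merge nodes, change orderings and reuse diagrams, provided that either the width is at most $n^{1/4-\delta}$ or the reordering depth is $o(n/\log n)$. The lower bounds do not depend on how merges, cuts or orderings are chosen.

We have not proved a superpolynomial bound when width and reordering are both unrestricted. This is the general lower bound problem for OBDD($\wedge$, weakening, reordering) that motivates [7]. The proof of Theorem 1 sums over all pairs of nodes at the ends of a window, and the proof of Theorem 2 loses a factor polynomial in the size at each change of ordering. Removing either loss appears to need a new idea.
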